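# How many loci can the BIC handle? Consistency thresholds for model-based clustering with loci selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilocus genotypes can reveal both the number $K_0$ of populations in a sample and the set $S_0$ of loci that separate them. Toussile and Gassiat proved that the Bayesian Information Criterion (BIC) recovers $(K_0,S_0)$ when the sample size $n$ grows and the number $L$ of loci stays fixed.

We let the number of irrelevant loci grow at any rate, their allele frequencies being bounded below, and locate the limit of consistency of the BIC up to logarithmic factors. When these loci have $A$ alleles, the limit is $L=n^{\kappa^*}$, where
$$\kappa^*=\tfrac12\min\{(A-1)\max(K_0-1,1),\ A+1\}.$$
Beyond it false loci are selected. Beyond $n^{(A+1)/2}$ the BIC selects exactly two populations, whatever their true number. An explicit larger penalty is consistent whenever $\ln L=o(n)$, and no estimator improves on this range. No prior bound on $K_0$ or $|S_0|$ is used, and the allele frequencies need not be identifiable.

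*Keywords:* Model-based clustering; Variable selection; BIC; High dimension; Population genetics.

## 1. Introduction

A sample that looks homogeneous may come from several genetically distinct populations. Mixture models allow these populations to be inferred from genotypes alone. Since many markers may carry no information on them, the informative loci have to be found together with the clusters.

*Toussile and Gassiat* (2008) [13] proposed to choose the number $K$ of populations and the set $S$ of loci by maximizing the BIC. They proved consistency for a fixed number of loci, a fixed upper bound on $K$ and a positive true distribution. The journal version [14] treats more general penalties. *Bontemps and Toussile* (2013) [3] obtained a non-asymptotic oracle inequality, with a penalty of order $\ln n+\ln L$ per parameter. That inequality concerns density estimation, and their consistency statement is the fixed-dimensional one of [14]. *Du Roy de Chaumaray and Marbac* (2024) [5] extended joint selection to nonparametric mixtures, by letting the number of bins of each variable grow. For location mixtures in fixed dimension, *Gassiat and van Handel* (2013) [7] removed the prior bound on $K$.

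Genomic data are far from the fixed-dimensional regime. For instance, *Marbac, Sedki and Patin* (2020) [11] perform clustering with variable selection on 1,318 individuals and 160,470 markers. In linear regression, the work of *Foster and George* (1994) [6] and *Chen and Chen* (2008) [4] points to $\sqrt n$ candidate variables as the limit of the BIC, and to a penalty $2\ln L$ as the remedy. To our knowledge, no such threshold has been established for the joint selection of $(K,S)$, where the labels are hidden and the overfitted models are singular.

This article determines the threshold. There turn out to be two ways of failing, which can be explained heuristically. An irrelevant biallelic locus improves the BIC of a $K$-cluster model with probability about $n^{-(K-1)/2}$. False loci therefore enter the true model when $L$ exceeds $n^{(K_0-1)/2}$. But they are cheaper in a two-cluster model, where they yield a total gain of about $Ln^{-1/2}$. When $L$ exceeds $n^{3/2}$, this outweighs the loss of order $n$ caused by ignoring the true structure.

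The difficulty is to show that nothing goes wrong earlier, although the clusters can adapt to any subset of loci. This requires a likelihood ratio bound with the exact exponential rate and a cost $o(\ln n)$ per parameter. We obtain one by rounding the parameters at random (Proposition 3.2). Unbiased rounding is a classical device [12], and random discretization was used for penalized likelihood in [2]. We combine it with the separation of a mixture into a linear part and second-order parts that cannot cancel, an idea from the local geometry of mixtures [8].

Section 2 sets out the model. Consistency is proved in Section 3, and the converse results in Section 4. Section 5 works out examples.

## 2. Model and methods

### 2.1 Notations and estimation method

We observe independent and identically distributed genotypes $X_i=(X_i^l)_{l\le L}$ of $n$ diploid individuals. Locus $l$ has $A_l\ge2$ alleles. For a vector $\alpha$ of allele frequencies, the Hardy–Weinberg distribution is
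$$\mathrm{HW}_\alpha(\{j,j'\})=(2-\mathbb 1_{j=j'})\,\alpha_j\alpha_{j'}.$$
The model $\mathcal M_{(K,S)}$ of [13] consists of the distributions
$$P(x)=\Big[\sum_{k=1}^K\pi_k\prod_{l\in S}\mathrm{HW}_{\alpha_{k,l}}(x^l)\Big]\prod_{l\notin S}\mathrm{HW}_{\alpha_{0,l}}(x^l),$$
where $\pi$ and the $\alpha_{k,l}$ are arbitrary probability vectors. With $a(S)=\sum_{l\in S}(A_l-1)$, its number of parameters is
$$d_{(K,S)}=a(\{1,\dots,L\})+(K-1)(1+a(S)).$$

As in [3], the competing models are $(1,\emptyset)$ and all $(K,S)$ with $2\le K\le K_{\max}$ and $S\ne\emptyset$. Let $\ell_n(P)=\sum_i\ln P(X_i)$. The estimator $(\widehat K_n,\widehat S_n)$ is any maximizer of
$$2\max_{P\in\mathcal M_{(K,S)}}\ell_n(P)-\lambda\,d_{(K,S)}.\tag{1}$$
The BIC corresponds to $\lambda=\ln n$.

### 2.2 The true model

For $S\subseteq S_0$, let $\mathcal M^0_{(K,S)}$ be the model defined in the same way on the loci of $S_0$ only. We assume the following throughout.

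**(A1)** The true distribution is $p_0\otimes\bigotimes_{l\notin S_0}\mathrm{HW}_{\beta_l}$. The distribution $p_0$ does not depend on $n$, and $p_0\in\mathcal M^0_{(K,S)}$ if and only if $K\ge K_0$ and $S=S_0$.

**(A2)** There is a constant $b>0$ such that $\beta_{l,j}\ge b$ for all $l\notin S_0$ and all $j$.

Loci outside $S_0$ are called irrelevant, and they satisfy $A_l\le1/b$. Their number, their frequencies and the position of $S_0$ among the loci may depend on $n$ in any way. A homogeneous sample corresponds to $(K_0,S_0)=(1,\emptyset)$. We put $K_*=\max(K_0,2)$ and allow any $K_{\max}$ between $K_*$ and $n$.

For fixed $L$, (A1) just says that $(K_0,S_0)$ is the smallest true model [13, Lemma 2.2], and (A2) follows from the positivity assumption of [13]. Here $p_0$ need not be positive.

Let $U_i$ be the genotype of individual $i$ on $S_0$, and $N$ the number of its possible values. The results are expressed through
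$$\sigma_K=\sum_{l\notin S_0}e^{-\lambda(K-1)(A_l-1)/2}.$$
Constants may depend on $p_0$ and $b$ unless they are called absolute. The abbreviation w.h.p. means with probability tending to one.

### 2.3 Two inequalities for one locus

For $l\notin S_0$ and $I\subseteq\{1,\dots,n\}$, let $\widehat\beta_l(I)$ be the observed allele frequencies in the subsample $I$. Put
$$u_l(I)=2|I|\,\mathrm{KL}(\widehat\beta_l(I)\,\|\,\beta_l),\qquad u_l(\emptyset)=0,\qquad u_l=u_l(\{1,\dots,n\}).$$
Thus $u_l(I)$ is the maximal one-population log-likelihood ratio at locus $l$. We use two known bounds:
$$E\,e^{t u_l(I)}\le(1-t)^{-(A_l-1)}\quad(0\le t<1),\tag{2}$$
$$E\,e^{u_l(I)}\le\big(C_b(1+2|I|)\big)^{(A_l-1)/2}.\tag{3}$$
The first is due to *Agrawal* [1, Theorem I.3]. The second, in which $C_b$ depends only on $b$, is the classical bound on the sum of maximized multinomial likelihoods [10].

## 3. Consistency

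**Theorem 3.1.** *Let $\ln n\le\lambda=o(n)$. There is a constant $C_1$ with the following properties.*

1. *If $\lambda^{C_1}\sigma_2=o(n)$, then $\widehat K_n\ge K_0$ and $\widehat S_n\supseteq S_0$ w.h.p.*
2. *If moreover $\lambda^{C_1}\sigma_{K_*}\to0$, then $(\widehat K_n,\widehat S_n)=(K_0,S_0)$ w.h.p.*

*In particular, for any fixed $\gamma>2$, the penalty $\lambda=\max(\ln n,\gamma\ln L)$ is consistent whenever $\ln L=o(n)$.*

### 3.1 Proof of Theorem 3.1

Let $\widehat\ell^{\,l}$ be the maximal one-population log-likelihood at locus $l$. For $1\le K\le n$ and any $S$, define
$$G(K,S)=\max_{\mathcal M_{(K,S)}}\ell_n-\sum_i\ln p_0(U_i)-\sum_{l\notin S_0}\widehat\ell^{\,l}-\frac\lambda2(K-1)(1+a(S)).$$
Maximizing (1) amounts to maximizing $G$ over the competing models.

For a set $T$ of irrelevant loci, let $Q=\bigotimes_{l\in T}\mathrm{HW}_{\beta_l}$ and $Y_i=(X_i^l)_{l\in T}$. A *component* is the density with respect to $Q$ of a product of Hardy–Weinberg distributions. Put
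$$V(K,T)=\sup\sum_i\ln\sum_{k=1}^Kw_k(U_i)g_k(Y_i),\qquad D(K,T)=V(K,T)-\frac\lambda2(K-1)a(T).$$
The supremum is over all components $g_k$ and all maps $w$ from genotypes on $S_0$ to probability vectors. Note that $D(K,\emptyset)=0$.

Let $P\in\mathcal M_{(K,S)}$. Its marginal on $S_0$ lies in $\mathcal M^0_{(K,S\cap S_0)}$. Given the genotype on $S_0$, the loci of $S\setminus S_0$ follow a $K$-component mixture in which only the weights depend on that genotype. The remaining loci are independent and in Hardy–Weinberg proportions. Since $\widehat\ell^{\,l}$ is at least the log-likelihood at $\beta_l$, we obtain
$$G(K,S)\le G(K,S\cap S_0)+D(K,S\setminus S_0).\tag{4}$$
The last term is controlled by the next proposition, proved in Section 3.3.

**Proposition 3.1.** *Let $D_k$ be the maximum of $D(K,T)$ over $k\le K\le n$ and non-empty sets $T$ of irrelevant loci. There is a constant $C_1$ such that, for $n$ large, $2\le k\le K_*+1$ and $x\ge0$,*
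$$P(D_k\ge x)\le e^{-x/2}\big(\exp(\lambda^{C_1}\sigma_k)-1\big).$$

For the first term of (4), let $\widehat p$ be the empirical distribution of the $U_i$. For $S\subseteq S_0$,
$$G(K,S)=n\,\mathrm{KL}(\widehat p\|p_0)-n\min_{p\in\mathcal M^0_{(K,S)}}\mathrm{KL}(\widehat p\|p)-\frac\lambda2(K-1)(1+a(S)).\tag{5}$$
Here $n\,\mathrm{KL}(\widehat p\|p_0)=O_P(1)$, by the chi-square limit on the support of $p_0$. Proposition 3.1 gives $\max(D_k,0)\le2\lambda^{C_1}\sigma_k+O_P(1)$. Therefore
$$\max_K\max_{S\subseteq S_0}G(K,S)\le O_P(1),\qquad \max_{K\ge k}\max_SG(K,S)\le2\lambda^{C_1}\sigma_k+O_P(1).\tag{6}$$
Taking $p=p_0$ in (5) also gives
$$G(K_0,S_0)\ge-\frac\lambda2(K_0-1)(1+a(S_0))=-o(n).\tag{7}$$

• **Case 1: $K<K_0$ or $S\not\supseteq S_0$.** By Carathéodory's theorem, $\mathcal M^0_{(K,S')}$ does not depend on $K$ once $K\ge N$. The sets $\mathcal M^0_{(K,S\cap S_0)}$ arising in this case thus form a finite family of compact sets, none of which contains $p_0$. By (5) and Pinsker's inequality, there is $c>0$ such that w.h.p. $G(K,S\cap S_0)\le-cn$ for all of them.

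If $\lambda^{C_1}\sigma_2=o(n)$, then (4) gives $G(K,S)\le-cn+o_P(n)$ uniformly over the competing models of this case. Together with (7), this proves part 1.

• **Case 2: $K\ge K_0$ and $S\supseteq S_0$.** By (5) and (7),
$$\max_{K>K_0}G(K,S_0)\le G(K_0,S_0)-\lambda/2+O_P(1).$$
If $\lambda^{C_1}\sigma_{K_*}\to0$, Proposition 3.1 with $x=0$ shows that $D_{K_*}<0$ w.h.p. A competing model with $S\supsetneq S_0$ has $K\ge K_*$, so that $G(K,S)<G(K,S_0)$ by (4). This proves part 2.

Finally, if $\lambda\ge\gamma\ln L$, then $\sigma_{K_*}\le\sigma_2\le e^{-\lambda(1/2-1/\gamma)}$, and both conditions hold. ∎

### 3.2 A likelihood ratio inequality

Fix a non-empty set $T$ of irrelevant loci and write $a=a(T)$. Let $\mathcal F_K$ be the set of convex combinations of $K$ components.

**Proposition 3.2.** *There is an absolute constant $C_0$ such that, for $n\ge3$, $K\le n$, $0<\varepsilon\le1/2$ and $I\subseteq\{1,\dots,n\}$,*
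$$E\sup_{F\in\mathcal F_K}\prod_{i\in I}F(Y_i)^{1-\varepsilon}\le\Lambda^{C_0Ka},\qquad\text{where}\quad\Lambda=\frac{\min(K,a)\ln n}{b\,\varepsilon}.$$

We shall replace $F$ by an unbiased random approximation, which may take negative values. The following lemma absorbs the resulting error. Let $\psi(t)=(t-1)^2/(t+1)$.

**Lemma 3.1.** *There is an absolute constant $c_0>0$ such that, for each $0<\delta\le1/2$, some function $\Phi:\mathbb R\to(0,\infty)$ has the following property. If $t>0$, $w\ge0$, $E\xi=t$ and $\operatorname{Var}\xi\le c_0\delta^4((t-1)^2+w)$, then*
$$E\ln\Phi(\xi)\ge(1-\delta)\ln t-w,\qquad E\,\Phi(\xi)\le\delta+(1-\delta)t-\frac\delta8\psi(t)+w.$$

**Proof of Lemma 3.1.** Let $t_0=-\delta/4$. Define
$$\phi(s)=\delta+(1-\delta)s-\frac\delta4\psi(s),\qquad\Phi(s)=\phi(\max(s,t_0)).$$
On $[t_0,\infty)$ we have $\phi'(s)=1-5\delta/4+\delta(1+s)^{-2}\in[3/8,2]$. Since $\phi(0)=3\delta/4$, the function $\phi$ is concave and increasing there, with $\phi(s)\ge\delta(1+s)/4$. Put $\xi^*=\max(\xi,t_0)$, so that $E\xi^*\ge t$ and $|\xi^*-t|\le|\xi-t|$.

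When $\xi<t_0$, we have $\xi^*-\xi\le(\xi-t)^2/(t-t_0)$. As $\phi'(t)\le1$ and $t-t_0\ge\delta(1+t)/4$, concavity gives
$$E\,\Phi(\xi)\le\phi(t)+\frac{4\operatorname{Var}\xi}{\delta(1+t)}.$$
This proves the second inequality for $c_0$ small.

The bounds on $\phi$ show that $\ln\phi(s)-C\delta^{-2}\ln(1+s)$ is convex on $[t_0,\infty)$, for an absolute $C$. With $x=(s-t)/(1+t)$, it follows that
$$\ln\phi(s)\ge\ln\phi(t)+(\ln\phi)'(t)(s-t)-C\delta^{-2}\big(x-\ln(1+x)\big).$$
Let $\chi(t)=1+\ln(1+t)$. The quantity $x-\ln(1+x)$ is at most $x^2$ if $x\ge-1/2$. Otherwise it is at most $\chi(t)\le4x^2\chi(t)$, because $1+s\ge7/8$. Hence
$$E\ln\Phi(\xi)\ge\ln\phi(t)-\frac{4C\chi(t)}{\delta^2(1+t)^2}\operatorname{Var}\xi.$$
Since $\chi(t)\le(1+t)^2$, the first inequality follows for $c_0$ small once we show
$$\ln\phi(t)-(1-\delta)\ln t\ge\frac{\delta^2}{12}\,\chi(t)\Big(\frac{t-1}{t+1}\Big)^2.\tag{8}$$

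The arithmetic-geometric mean inequality gives, as in [9],
$$t^{1-\delta}\le(1-2\delta)t+2\delta\sqrt t\le\phi(t)-\delta\psi(t)/4.$$
Since $\phi(t)\le1+t$, the left side of (8) is at least $\frac\delta4\big(\frac{t-1}{t+1}\big)^2$. This suffices if $\ln t\le2/\delta$, for then $\chi(t)\le3/\delta$. If $\ln t>2/\delta$, the bound $\phi(t)\ge3t/8$ shows that the left side is at least $\delta\ln t-1\ge\delta\chi(t)/4$. ∎

**Proof of Proposition 3.2.** Note that $\Lambda\ge4$. In this proof, $x\lesssim y$ means $x\le\Lambda^Cy$ with $C$ absolute.

Order the two alleles of each locus at random. Then $y=(y_\nu)$ is indexed by $\nu=(l,c)\in T\times\{1,2\}$, and its coordinates are independent under $Q$. A component has the form
$$g_r(y)=\prod_{l,c}\big(1+r_l(y_{l,c})\big),\qquad r_l(j)=\alpha_{l,j}/\beta_{l,j}-1.$$
The vector $r$ lies in the $a$-dimensional space defined by $\sum_j\beta_{l,j}r_l(j)=0$ for all $l$. We give this space the scalar product $\langle r,v\rangle=\sum_{l,j}\beta_{l,j}r_l(j)v_l(j)$. For $v$ in this space, put
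$$Z_v^c(y)=\sum_lv_l(y_{l,c}),\qquad Z_v=Z_v^1+Z_v^2.$$
Then $E_QZ_v^c=0$, $E_Q(Z_v^c)^2=\|v\|^2$ and $\sum_l\max_jv_l(j)^2\le\|v\|^2/b$.

*Step 1: removing distant components.* The contribution of locus $l$ to $\sum_{i\in I}\ln g_r(Y_i)$ is $u-u'$, where $u=u_l(I)$ and $u'=2|I|\,\mathrm{KL}(\widehat\beta_l(I)\|\alpha_l)$. By Pinsker's inequality,
$$u+u'\ge\tfrac12|I|\,\|\alpha_l-\beta_l\|_1^2\ge\tfrac b2|I|\sum_j\beta_{l,j}r_l(j)^2.$$
Moreover $(1-\varepsilon)(u-u')\le(1-\varepsilon/2)u-\varepsilon(u+u')/2$. By (2) and the independence of the loci, for every $\rho\ge0$,
$$E\sup_{\|r\|\ge\rho}\prod_{i\in I}g_r(Y_i)^{1-\varepsilon}\le(2/\varepsilon)^a\,e^{-\varepsilon b\rho^2|I|/4}.\tag{9}$$

Let $F=\sum_k\pi_kg_{r_k}$. If $a>n$, use $F^{1-\varepsilon}\le\sum_kg_{r_k}^{1-\varepsilon}$ and expand the product over $I$ as a sum over partitions $(I_1,\dots,I_K)$. Disjoint subsamples are independent, so (9) with $\rho=0$ gives the bound $K^n(2/\varepsilon)^{Ka}\le(4/\varepsilon)^{Ka}$. We may therefore assume $|T|\le a\le n$.

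Take $\rho^2=8\ln n/(\varepsilon b)$, so that $\rho\lesssim1$. Let $F_0$ be obtained from $F$ by replacing each $r_k$ of norm greater than $\rho$ by $0$. Then
$$F^{1-\varepsilon}\le F_0^{1-\varepsilon}+\sum_{k:\|r_k\|>\rho}g_{r_k}^{1-\varepsilon}.$$
Expand over partitions $(I_0,\dots,I_K)$ and apply (9) to $I_1,\dots,I_K$. At the cost of a factor $(2/\varepsilon)^{Ka}(1+Kn^{-2})^n\le e(2/\varepsilon)^{Ka}$, it suffices to treat, for every $I$, mixtures with all $\|r_k\|\le\rho$.

Next replace $r_k$ by $(1-n^{-2})r_k$ and $\pi_k$ by $(1-1/n)\pi_k+1/(nK)$. The new mixture is pointwise at least $(1-1/n)^3$ times the old one. At the cost of a further factor $64$, we may thus assume
$$\|r_k\|\le\rho,\qquad1+r_{k,l}(j)\ge n^{-2},\qquad\pi_k\ge n^{-2}.\tag{10}$$

*Step 2: the first two moments of the mixture.* Let $\bar r=\sum_k\pi_kr_k$ and $H^2=E_Q\psi(F)+1/n\le3$. If $E_Q\varphi=0$, the Cauchy–Schwarz inequality gives
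$$(E_Q[F\varphi])^2\le H^2E_Q[(F+1)\varphi^2].$$
Let $\|v\|=1$. Under $g_{r_k}Q$, the variables $Z_v^1$ and $Z_v^2$ are independent, with mean $\langle v,r_k\rangle$ and second moment at most $\rho^2+1/b$. Taking $\varphi=Z_v^1$ and then $\varphi=Z_v^1Z_v^2$, we find
$$|\langle v,\bar r\rangle|\lesssim H,\qquad\sum_k\pi_k\langle v,r_k\rangle^2\lesssim H.$$
The last quadratic form has rank at most $\min(K,a)$. Bounding its trace yields
$$\|\bar r\|\lesssim H,\qquad\sum_k\pi_ks_k^2\lesssim H,\qquad\text{where }s_k^2=2\|r_k\|^2/b+n^{-2}\lesssim1.\tag{11}$$

Put $R_k=g_{r_k}-1-Z_{r_k}$, so that
$$F=1+Z_{\bar r}+\sum_k\pi_kR_k.\tag{12}$$
If $s_k\le1/2$, then $g_{r_k}\ge1+\ln g_{r_k}\ge1+Z_{r_k}-s_k^2$. If $s_k>1/2$, we use $g_{r_k}\ge0$. In both cases $R_k\ge-4(s_k^2+s_k|Z_{r_k}|)$. Consequently, pointwise,
$$\sum_k\pi_k|R_k|\le|F-1|+8W,\qquad W=H+|Z_{\bar r}|+\sum_k\pi_k\big(s_k^2+s_k|Z_{r_k}|\big).\tag{13}$$

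*Step 3: the size of $W$.* By (11) and Minkowski's inequality, $E_QW^2\lesssim H^2$. For the empirical analogue, let $m=|I|$ and
$$\Xi=\Big(\frac b{32}\sup_{\|v\|=1}\sum_{i\in I}\big(Z_v(Y_i)\big)^2-m\Big)_+.$$
For $\|v\|=1$, Hoeffding's lemma shows that $Z_v$ is sub-Gaussian with variance factor $2/b$. Hence $E_Q\exp(b(Z_v)^2/8)\le\sqrt2$. The supremum is at most four times the maximum over a $1/2$-net of the sphere, which can be chosen with at most $5^a$ points. Thus $Ee^\Xi\le1+5^a\le6^a$. Minkowski's inequality now gives, simultaneously for all $F$ satisfying (10),
$$\sum_{i\in I}W(Y_i)^2\lesssim H^2(m+\Xi)\le mH^2+3\Xi.\tag{14}$$

*Step 4: random rounding.* Let $\eta=\Lambda^{-C'}$, where the absolute constant $C'$ will be taken large. The implied constants below do not depend on $C'$. Let $\Gamma$ consist of $-1$, $0$, $1/b$ and those of the points
$$\pm\eta n^{-2}(1+\eta)^i,\qquad-1+\eta n^{-2}(1+\eta)^i\qquad(i=0,1,\dots)$$
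that lie in $[-1,1/b]$. Then $|\Gamma|\lesssim\eta^{-2}$. Any $x\in[-1,1/b]$ can be rounded at random to one of its two neighbours in $\Gamma$, with mean $x$ and error at most
$$\eta\max\{n^{-2},\min(|x|,1+x)\}.$$

Round all the numbers $\pi_k$, $\bar r_l(j)$ and $r_{k,l}(j)$ independently. For the last two kinds, use *separate* roundings for the two allele copies $c=1,2$. Substitute the results in (12), using the same rounded values in the product and in the linear term of $R_k$. Call the resulting function $F'$, and write $E'$ and $\operatorname{Var}'$ for moments over the rounding.

At most $K+4(K+1)a\le9Ka$ numbers are rounded. So $F'$ belongs to a set $\mathcal E$ of at most $|\Gamma|^{9Ka}$ functions, and $\mathcal E$ does not depend on $F$. The expression is affine in each rounded number, so $E'F'(y)=F(y)$.

To bound the variance, fix $y$ and $k$ and drop the index $k$. Let $x_\nu=r_l(y_\nu)$, and write its rounded value as $1+x_\nu'=(1+x_\nu)(1+e_\nu)$. The $e_\nu$ are independent and centred. By (10), distinguishing $|x_\nu|\le1/2$ from $|x_\nu|>1/2$,
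$$E'e_\nu^2\le4\eta^2(x_\nu^2+n^{-4}).$$
Thus $q=\sum_\nu E'e_\nu^2$ satisfies $q\le4\eta^2s^2\le\min(1,s^2)$ for $C'$ large. The terms of
$$R'-R=\sum_\nu(g-1-x_\nu)e_\nu+g\sum_{|J|\ge2}\prod_{\nu\in J}e_\nu$$
are orthogonal. Using $e^q-1-q\le q^2$ and $g^2\le2(g-1)^2+2$, we get
$$\operatorname{Var}'R'\le2q\big((g-1)^2+s^2\big)+g^2q^2\le16\eta^2s^2\big((g-1)^2+s^2\big).$$
Since $g-1=R+Z_r$, $s\lesssim1$ and $\operatorname{Var}'\pi'\le\eta^2\pi^2$, it follows that
$$\operatorname{Var}'(\pi'R')\lesssim\eta^2\pi^2\big(R^2+s^2|Z_r|^2+s^4\big).$$
The rounded version of $Z_{\bar r}$ has variance at most $\eta^2(2\|\bar r\|^2/b+n^{-2})\lesssim\eta^2H^2$. Summing these variances and using (13),
$$\operatorname{Var}'F'(y)\lesssim\eta^2\big((F(y)-1)^2+W(y)^2\big).\tag{15}$$

*Step 5: conclusion.* Let $\delta=\varepsilon/2$ and $w(y)=\eta W(y)^2$. For $C'$ large enough, (15) allows us to apply Lemma 3.1 to $\xi=F'(y)$ for every $y$, and Step 3 gives
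$$E_Qw\le\frac\delta{16}H^2,\qquad\sum_{i\in I}w(Y_i)\le\frac\delta{16}mH^2+\delta\,\Xi.$$
By Jensen's inequality and the second inequality of the lemma,
$$E'\ln E_Q\Phi(F')\le\frac1n-\frac\delta{16}H^2.$$
Combining this with the first inequality of the lemma, the terms in $H^2$ cancel:
$$(1-\delta)\sum_{i\in I}\ln F(Y_i)\le E'\sum_{i\in I}\ln\frac{\Phi(F'(Y_i))}{E_Q\Phi(F')}+1+\delta\,\Xi\le\ln\mathcal S+1+\delta\,\Xi,$$
where
$$\mathcal S=\sum_{f\in\mathcal E}\prod_{i\in I}\frac{\Phi(f(Y_i))}{E_Q\Phi(f)}.$$
The final bound does not depend on $F$, and $E\mathcal S=|\mathcal E|$. By Hölder's inequality, the supremum over mixtures satisfying (10) obeys
$$E\sup_F\prod_{i\in I}F(Y_i)^{(1-\delta)^2}\le e\,E\big[\mathcal S^{1-\delta}e^{\delta\Xi}\big]\le e\,|\Gamma|^{9Ka}\,6^a.$$
As $1-\varepsilon\le(1-\delta)^2$, Jensen's inequality gives the same bound for the exponent $1-\varepsilon$. Since $|\Gamma|$ is at most an absolute power of $\Lambda$, the proposition follows. ∎

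### 3.3 Proof of Proposition 3.1

Take $\varepsilon=1/\lambda$, $2\le K\le n$ and $a=a(T)\ge1$. We condition on the $U_i$, which are independent of the irrelevant loci.

• **Case 1: $\min(K,a)\le\lambda^2$.** Split the sample into $N$ independent subsamples according to the value of $U_i$. The weights $w_k(U_i)$ are constant on each of them. Proposition 3.2, applied to each subsample, gives
$$Ee^{(1-\varepsilon)V(K,T)}\le(\lambda^4/b)^{C_0NKa}.$$
Since $K\le2(K-1)$, there is a constant $C$ such that
$$Ee^{(1-\varepsilon)D(K,T)}\le\omega^{(K-1)a},\qquad\omega=\lambda^Ce^{-\lambda/2}.$$

• **Case 2: $K>\lambda^2$ and $a>\lambda^2$.** Expanding over partitions of the sample,
$$e^{V(K,T)}\le\sum_{(I_1,\dots,I_K)}\Big[\sup_w\prod_k\prod_{i\in I_k}w_k(U_i)\Big]\prod_k\prod_{l\in T}e^{u_l(I_k)}.$$
Each supremum is attained at empirical proportions, which take at most $(n+1)^{NK}$ values. For a fixed $w$ the products sum to one, so the brackets sum to at most $(n+1)^{NK}$. By (3) and the arithmetic-geometric mean inequality,
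$$Ee^{V(K,T)}\le(n+1)^{NK}(3C_bn/K)^{Ka/2}.$$
Because $\lambda\ge\ln n$, for $n$ large we obtain
$$\frac{\ln Ee^{D(K,T)}}{Ka}\le\frac{N\ln(n+1)}a+\frac\lambda{2K}+\frac12\ln\frac{3C_b}K\le-1.$$
Jensen's inequality then gives $Ee^{(1-\varepsilon)D(K,T)}\le e^{-Ka/2}$.

To combine the cases, put $\omega_K=\omega^{K-1}$ if $K\le\lambda^2$ and $\omega_K=e^{-K/2}$ otherwise. For $n$ large, $\omega\le e^{-1}$, so that in all cases $Ee^{(1-\varepsilon)D(K,T)}\le\omega_K^{a(T)}$. With $\mu_K=\sum_{l\notin S_0}\omega_K^{A_l-1}$,
$$\sum_{K\ge k}\sum_{T\ne\emptyset}Ee^{(1-\varepsilon)D(K,T)}\le\sum_{K\ge k}(e^{\mu_K}-1)\le\exp\Big(\sum_{K\ge k}\mu_K\Big)-1.$$
For $k\le K_*+1$ and $n$ large, $\sum_{K\ge k}\omega_K\le2\omega^{k-1}$. As $A_l\le1/b$, this gives
$$\sum_{K\ge k}\mu_K\le\sum_{l\notin S_0}(2\omega^{k-1})^{A_l-1}\le\lambda^{C_1}\sigma_k$$
for some constant $C_1$. Markov's inequality completes the proof. ∎

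## 4. The limits of the BIC

In this section $\lambda=\ln n$, so that $\sigma_K=\sum_{l\notin S_0}n^{-(K-1)(A_l-1)/2}$. Both conditions of Theorem 3.1 are then necessary up to logarithmic factors, for every $p_0$.

**Theorem 4.1.** *There is a constant $C$ such that the BIC estimator behaves as follows, the conditions being required for all large $n$.*

1. *If $\sigma_{K_*}\le(\ln n)^{-C}$ and $\sigma_2\le n(\ln n)^{-C}$, then $(\widehat K_n,\widehat S_n)=(K_0,S_0)$ w.h.p.*
2. *If $\sigma_{K_*}\ge(\ln n)^{C}$ and $\sigma_2\le n(\ln n)^{-C}$, then $\widehat K_n=\max(K_0,2)$ and $\widehat S_n\supsetneq S_0$ w.h.p.*
3. *If $\sigma_2\ge n(\ln n)^{C}$, then $\widehat K_n=2$ and $\widehat S_n\not\subseteq S_0$ w.h.p.*

The proof builds false models with a large value of $G$. We first bound from below the chance that one irrelevant locus fits a given soft partition. Let $C_2=2b^{-2}+1$.

**Lemma 4.1.** *Fix $t,\tau>0$. Let $w_1,\dots,w_n\in[0,1]$ be non-random, with mean $\bar w$, and suppose that*
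$$\Sigma:=\sum_i(w_i-\bar w)^2\ge\max\Big(\ln^2n,\ \tau\sum_iw_i\Big).$$
*For each $l\notin S_0$ there are non-random components $g_1,g_2$ on the locus $l$, with $\max|g_k-1|=O(\sqrt{\ln n/\Sigma})$, such that*
$$P\Big(\sum_i\ln\big[w_ig_1(X_i^l)+(1-w_i)g_2(X_i^l)\big]-u_l\ge t\ln n+1\Big)\ge n^{-t}(\ln n)^{-C_2}.\tag{16}$$
*This holds for $n$ large, uniformly in $l$ and $w$.*

**Proof of Lemma 4.1.** Choose a function $h$ on the alleles with mean $0$ and variance $1$ under $\beta_l$. Then $|h|\le b^{-1/2}$. Let $\delta^2=t\ln n/\Sigma=O(1/\ln n)$. Give $g_1$ and $g_2$ the frequencies
$$\beta_{l,j}\big(1+\delta(1-\bar w)h(j)\big)\qquad\text{and}\qquad\beta_{l,j}\big(1-\delta\bar wh(j)\big).$$
At the genotype $\{j,j'\}$, the density $f_i=w_ig_1+(1-w_i)g_2$ equals
$$1+\delta(w_i-\bar w)\big(h(j)+h(j')\big)+\delta^2c_i\,h(j)h(j'),$$
where $c_i=w_i(1-\bar w)^2+(1-w_i)\bar w^2$. We have $\sum_ic_i^2\le\sum_ic_i=n\bar w(1-\bar w)\le\Sigma/\tau$. Hence $f_i-1=O(\delta)$ and
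$$\sum_iE(f_i-1)^2=2t\ln n\,(1+O(\delta^2)).$$

Let $\mathcal L=\sum_i\ln f_i(X_i^l)$ and $d\widetilde P=e^{\mathcal L}dP$. Under $\widetilde P$, the terms of $\mathcal L$ are independent and $O(\delta)$. By Taylor expansion, $\mathcal L$ has mean $t\ln n+O(\sqrt{\ln n})$ and variance $2t\ln n\,(1+o(1))$.

Put $x=t\ln n+1+2b^{-2}\ln\ln n$. This point is within a bounded number of standard deviations of the mean, and the Berry–Esseen error is $O(1/\ln n)$. So, for some $c>0$,
$$\widetilde P(x\le\mathcal L\le x+1)\ge c/\sqrt{\ln n}.$$

Since $\sum_i(w_i-\bar w)=0$, the observed allele frequencies still have mean $\beta_l$ under $\widetilde P$. By Hoeffding's inequality, they are all within $\sqrt{\ln\ln n/n}$ of their means, except with probability $O(\ln^{-2}n)$. Bounding the Kullback–Leibler divergence by the chi-square distance then gives $u_l\le2b^{-2}\ln\ln n$.

The intersection of these two events is contained in the event of (16). Its $P$-probability is at least $e^{-x-1}c/(2\sqrt{\ln n})$, which proves the lemma. ∎

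**Proposition 4.1.** *Let $m_K=\frac12(\ln n)^{-C_2}\sigma_K$.*

*(a) If $m_2\to\infty$, then w.h.p.*
$$\max_{S\neq\emptyset}G(2,S)\ge m_2-\ln^4n-2n\sum_{l\in S_0}\ln A_l.$$

*(b) If $K_0\ge2$ and $m_{K_0}\to\infty$, then w.h.p.*
$$\max_{S\neq\emptyset}G(K_0,S)\ge\min(m_{K_0},\sqrt n/\ln n)-\ln^4n.$$

**Proof of Proposition 4.1.** (a) Let $k=\lceil2\ln^2n\rceil$ and $w_i=\mathbb 1_{i\le k}$. Apply Lemma 4.1 to each irrelevant locus, with $\tau=1/2$ and $t=(A_l-1)/2$. Only finitely many values of $t$ occur. Let $T$ be the set of loci at which the event in (16) holds. These events are independent and $E|T|\ge2m_2$, so $|T|\ge m_2$ w.h.p. by Chebyshev's inequality.

In $\mathcal M_{(2,T)}$, take $\pi_1=1/n$ and the frequencies given by the lemma on $T$. Take uniform frequencies on $S_0$ and observed frequencies elsewhere. Bound the mixture from below by its first term for $i\le k$ and by its second term for $i>k$. Each locus of $T$ then pays its own penalty and gains at least one more unit. Therefore
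$$G(2,T)\ge|T|-(k+1)\ln n-2-2n\sum_{l\in S_0}\ln A_l.$$

(b) Fix a representation of $p_0$ with $K_0$ populations. Let $w_i$ be the posterior probability of population 1 given $U_i$. It is not almost surely constant, since otherwise $p_0$ would be the distribution of population 1, contrary to $K_0\ge2$. So there is $\tau>0$ such that $\Sigma\ge4\tau n$ w.h.p. Condition on such values of the $U_i$.

Start from this representation and $T=\emptyset$, and examine the irrelevant loci one at a time. At locus $l$, apply Lemma 4.1 with the current posterior probabilities $w_i$ and with $t_l=(K_0-1)(A_l-1)/2$. If the event in (16) holds, add $l$ to $T$, using $g_1$ in population 1 and $g_2$ in all the others. Stop when
$$|T|=\lfloor\min(m_{K_0},\sqrt n/\ln n)\rfloor.$$

An addition replaces $w_i$ by $w_ig_1(X_i^l)/f_i(X_i^l)$. As long as $\Sigma\ge\tau n$, this changes each $w_i$ by $O(\sqrt{\ln n/n})$. The accumulated change is thus $O(1/\sqrt{\ln n})$, and $\sqrt\Sigma$ changes by $o(\sqrt n)$. By induction $\Sigma\ge\tau n$ throughout, so the lemma always applies.

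Each new locus is independent of everything examined before. It is therefore accepted with conditional probability at least $n^{-t_l}(\ln n)^{-C_2}$, and these bounds sum to $2m_{K_0}$. By coupling with independent Bernoulli variables and Chebyshev's inequality, the target size is reached w.h.p.

Use observed frequencies outside $S_0\cup T$. An addition raises the log-likelihood by $\sum_i\ln f_i(X_i^l)-u_l\ge t_l\ln n+1$, and the penalty in $G$ by $t_l\ln n$. Hence $G(K_0,S_0\cup T)\ge|T|-O(\ln n)$. ∎

**Proof of Theorem 4.1.** Take $C=\max(C_1,C_2+1)+5$. Part 1 follows from Theorem 3.1. For the other parts, note that $\sigma_{K+1}\le n^{-1/2}\sigma_K$.

In part 2, Theorem 3.1 gives $\widehat K_n\ge K_0$ and $\widehat S_n\supseteq S_0$ w.h.p. Let $M=\min(m_{K_*},\sqrt n/\ln n)$, so that $M\ge\ln^5n$ for $n$ large. Apply Proposition 4.1(a) if $K_0=1$, and (b) otherwise. It shows that w.h.p. some competing model has $G\ge M/2$. On the other hand,
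$$(\ln n)^{C_1}\sigma_{K_*+1}\le(\ln n)^{C_1}n^{-1/2}\sigma_{K_*}.$$
The right side is $o(m_{K_*})$. It is also $o(\sqrt n/\ln n)$, because $\sigma_{K_*}\le\sigma_2\le n(\ln n)^{-C}$. By (6), the models with $K>K_*$ or $S\subseteq S_0$ have $G\le o_P(M)$ uniformly. Thus w.h.p. $\widehat S_n\supsetneq S_0$ and $\widehat K_n\le K_*$. Since $\widehat S_n\ne\emptyset$ forces $\widehat K_n\ge2$, we get $\widehat K_n=K_*$.

In part 3, $m_2\ge n\ln^5n$. By Proposition 4.1(a), w.h.p. some competing model has $G\ge m_2/2$. As $(\ln n)^{C_1}\sigma_3=o(m_2)$, the bounds (6) exclude all models with $K\ge3$ or $S\subseteq S_0$. The latter include $(1,\emptyset)$. ∎

## 5. Examples

### 5.1 Loci with a common number of alleles

Suppose that every irrelevant locus has $A$ alleles and that $\ln L/\ln n\to\kappa\in[0,\infty]$. Put
$$\kappa_1=\frac{(K_*-1)(A-1)}2,\qquad\kappa_2=\frac{A+1}2.$$
The three parts of Theorem 4.1 apply when $\kappa<\min(\kappa_1,\kappa_2)$, when $\kappa_1<\kappa<\kappa_2$ and when $\kappa>\kappa_2$, respectively. The probability that the BIC selects the true model thus tends to one below $\kappa^*=\min(\kappa_1,\kappa_2)$, and to zero above it. For biallelic markers the regimes are as follows.

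| $K_0$ | True model | False loci, $\widehat K_n=K_*$ | False loci, $\widehat K_n=2$ |
|---|---|---|---|
| 1 or 2 | $\kappa<1/2$ | $1/2<\kappa<3/2$ | $\kappa>3/2$ |
| 3 | $\kappa<1$ | $1<\kappa<3/2$ | $\kappa>3/2$ |
| 4 or more | $\kappa<3/2$ | no such range | $\kappa>3/2$ |

### 5.2 Sharpness of the corrected penalty

The condition $\gamma>2$ in Theorem 3.1 cannot be relaxed to any $0<\gamma<2$. Indeed, for $L=\lfloor n^{1/\gamma}\rfloor$ the penalty is that of the BIC, which is then inconsistent for biallelic loci and $K_0\le2$.

No estimator can relax the condition $\ln L=o(n)$. Suppose that $\ln L\ge cn$ along a subsequence. Take biallelic irrelevant loci with frequency $1/2$, and a single relevant locus which is an equal mixture of the frequencies $1/2\pm\delta$. For a small fixed $\delta>0$, its Kullback–Leibler divergence from an irrelevant locus is at most $c/2$. By Fano's inequality, for any estimator there is a position of this locus at which it is recovered with probability at most
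$$\frac{cn/2+\ln2}{\ln L}\le\frac12+o(1).$$

## 6. Discussion

The consistency theorem of [13] extends to a polynomial number of loci, with an exponent that depends on the numbers of populations and of alleles. For biallelic markers this exponent never exceeds $3/2$. On larger panels, the selection of two clusters by the BIC is not in itself evidence of two populations, since irrelevant loci alone produce it. Replacing $\ln n$ by $\max(\ln n,\gamma\ln L)$ restores consistency and changes only one number in the criterion.

The behaviour inside the logarithmic windows of Theorem 4.1 remains open. Our proofs keep the distribution of the relevant loci fixed, and (A2) excludes vanishing allele frequencies at the irrelevant ones. Finally, as in [13], the theorems concern the global maximizer of the criterion. They do not assert that an EM or stepwise algorithm finds it.

## References

[1] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* 66 (2020). arXiv:1904.02291.

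[2] A. R. Barron, C. Huang, J. Q. Li and X. Luo. The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift in Honor of Jorma Rissanen*, Tampere, 2008.

[3] D. Bontemps and W. Toussile. Clustering and variable selection for categorical multivariate data. *Electron. J. Stat.* 7 (2013), 2344–2371.

[4] J. Chen and Z. Chen. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95 (2008), 759–771.

[5] M. Du Roy de Chaumaray and M. Marbac. Full-model estimation for non-parametric multivariate finite mixture models. *J. R. Stat. Soc. Ser. B* 86 (2024).

[6] D. P. Foster and E. I. George. The risk inflation criterion for multiple regression. *Ann. Statist.* 22 (1994), 1947–1975.

[7] E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59 (2013), 1115–1128.

[8] E. Gassiat and R. van Handel. The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* 366 (2014), 1047–1072.

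[9] F. Kittaneh and Y. Manasrah. Improved Young and Heinz inequalities for matrices. *J. Math. Anal. Appl.* 361 (2010), 262–269.

[10] R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Trans. Inform. Theory* 27 (1981), 199–207.

[11] M. Marbac, M. Sedki and E. Patin. Variable selection for mixed data clustering: application in human population genomics. *J. Classification* 37 (2020), 124–142.

[12] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7 (1987), 365–374.

[13] W. Toussile and E. Gassiat. Model-based clustering using multi-allelic loci data with loci selection. arXiv:0812.1388 (2008).

[14] W. Toussile and E. Gassiat. Variable selection in model-based clustering using multilocus genotype data. *Adv. Data Anal. Classif.* 3 (2009), 109–134.
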